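# Distance Matrix Reconstruction under Arbitrary Decreasing Detection Probabilities, in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sensor nodes measure short distances more often than long ones, so the missing entries of a distance matrix depend on the values to be recovered. We show that, for random deployments, this dependence costs at most a polylogarithmic factor in the number of measurements. Let $n$ nodes be uniform in a ball of $\mathbb R^d$, $d\ge2$, and let each pair measure its distance independently, with a probability given by *any unknown nonincreasing function* of that distance. If the expected degree is at least $d(\log n)^C$, then with high probability one semidefinite program reconstructs every distance exactly from exact data, and amplifies worst-case measurement errors by a factor of at most $n^C$. The constant $C$ depends on neither the detection function nor the dimension. Degree of order $d$ is necessary. Earlier exact guarantees for short-range measurements relied on cliques, and the known degree bound grows exponentially with $d$. Our result extends to densities bounded below on connected unions of balls.**

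## I. Introduction

Sensor data are of little use without the positions at which they were collected. These positions are usually inferred from pairwise distances, most of which are never measured. Drineas *et al.* [1] proposed to treat this task as the reconstruction of a low-rank matrix. They observed that the number of degrees of freedom is only linear in the number of nodes, and asked which realistic sampling assumptions permit reconstruction.

In their model, a pair is detected with a probability that typically decreases with its distance. Their analysis requires these probabilities to be known and bounded below by a constant, so a constant fraction of all pairs is measured. Relaxing these assumptions was their first open problem.

Later work mostly treats two extremes. If detection does not depend on distance, matrix completion applies, because the measurement graph is an expander independent of the positions. If all pairs within some range are detected, one can glue together cliques. A network with unreliable short-range links may have neither expansion nor cliques. Cliques also become expensive as the dimension grows, which matters when the points are feature vectors.

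The main contribution of this paper is that, for nodes uniform in a ball and independent detections, *the expected degree is the only quantity that matters, up to logarithmic factors*. Degree $d(\log n)^C$ suffices for every nonincreasing detection function and every dimension. The algorithm is the standard semidefinite relaxation, which needs to know neither of them.

Section III describes the model and Section IV the algorithm. Section V proves the main theorem, with technical proofs in the Appendix. Section VI discusses its sharpness and limitations.

## II. Related Work

Semidefinite programming (SDP) for localization originates in [3], [4]. Exact recovery in the disk model has been proved by lateration from a clique [2], [5], and the stability of lateration is studied in [7]. The closest result to ours is that of Javanmard and Montanari [6]. They prove that SDP is exact and polynomially stable in the unit cube once the range is at least $10\sqrt d(\log n/n)^{1/d}$, which means degree $e^{\Theta(d)}\log n$. Their certificate is assembled from cliques. Shortest-path methods [8] and distance denoising on manifolds [9] return approximate distances.

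Under uniform sampling, nearly optimal bounds are known for low-rank matrices [10], [11] and distance matrices [12]. Less is known when sampling depends on the entries. Bhattacharya and Chatterjee [13] prove consistency at bounded rank, for smooth and positive sampling functions. Liu *et al.* [14] observe the nonnegative entries of a Gram matrix. For Gaussian factors of rank at most $\frac12\log n$, they prove uniqueness at the known rank and local strong convexity. They study completion from the smallest distances experimentally.

We borrow several ideas. Positive semidefinite stress matrices are due to Connelly [15]. Building a certificate from independent batches is Gross's golfing scheme [11], although our batches consist of nodes rather than measurements. Passing from one distance to another through small rigid figures goes back to Beckman and Quarles [16]. We bound orthogonal polynomials by Sonin's method [17].

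## III. Distance Matrix Reconstruction

### A. Problem Statement

Nodes lie at $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, and $D_{ij}=d_{ij}^2=|x_i-x_j|^2$. For pairs in a set $\mathcal M$ we receive $\tilde D_{ij}$ with $|\tilde D_{ij}-D_{ij}|\le\delta$. The errors are otherwise arbitrary.

A *Euclidean distance matrix* (EDM) is the matrix of squared distances of $n$ points in a space of any dimension. Equivalently, it is symmetric with zero diagonal, and is negative semidefinite on vectors summing to zero. For an EDM $D'$, write
$$Z=D'-D,\qquad \Delta=\max_{ij\in\mathcal M}|Z_{ij}|.$$
For $A\ge1$, a set $S$ of nodes is *$A$-determined* if $|Z_{ij}|\le A\Delta$ for all $i,j\in S$ and every EDM $D'$. Our goal is to show that the whole network is $n^{O(1)}$-determined.

**Notation.** Let $\Lambda=\log n$, with $n$ sufficiently large. All constants are absolute, and $\tilde O$ hides a factor $\Lambda^{O(1)}$. A quantity is *negligible* if it is smaller than every fixed power of $1/n$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. We intersect polynomially many such events without comment. The unit ball and sphere are $\mathbb B$ and $\mathbb S$. Integrals over $\mathbb S$ use the uniform probability measure, and $\|\cdot\|$ is the operator norm.

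### B. Inferring Missing Distances

The following lemma joins local maps. Errors grow only quadratically in the number of maps.

*Lemma 1:* Let $S_1,\dots,S_M$ be $A$-determined, with $i\in S_1$ and $j\in S_M$. For $t<M$, let $T_t\subset S_t\cap S_{t+1}$ consist of $d+1$ affinely independent nodes. Suppose the barycentric coordinates of $x_i$ and $x_j$ in every $T_t$ have $\ell_1$ norm at most $H$. Then $|Z_{ij}|\le4M^2H^2A\Delta$.

*Proof:* Call $\alpha\in\mathbb R^n$ a *dependency* if $\sum_u\alpha_u=0$ and $\sum_u\alpha_ux_u=0$. The form $D$ vanishes on dependencies, so $-Z$ is positive semidefinite on them. By Cauchy–Schwarz, $|\alpha^TZ\beta|\le4H^2A\Delta$ whenever $\alpha,\beta$ are dependencies of $\ell_1$ norm at most $2H$, each supported in one of the sets.

Let $a_t,b_t\in\mathbb R^n$ be the coordinates of $x_i,x_j$ in $T_t$, with $a_0=e_i$ and $b_M=e_j$. Then $\alpha_t=a_{t-1}-a_t$ and $\beta_t=b_t-b_{t-1}$ are dependencies supported in $S_t$, and
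$$Z_{ij}=e_i^TZb_1+\sum_{t=2}^M\Big(a_{t-1}^TZ\beta_t+\sum_{u<t}\alpha_u^TZ\beta_t\Big).$$
There are at most $M^2$ terms, each bounded by $4H^2A\Delta$. $\diamond$

### C. Assumptions

*Assumption 1:* The region is the union of the closed unit balls centered on a compact set $\Gamma$, any two points of which are joined within $\Gamma$ by a path of length at most $n$. The nodes are independent, with a common density on the region that is everywhere at least $\vartheta/\mathrm{vol}(\mathbb B)$.

*Assumption 2:* Given the positions, pairs are measured independently with probabilities $p_{ij}$. There is a nonincreasing $f:[0,2]\to[0,1]$ such that $p_{ij}\ge f(d_{ij})$ whenever $x_i,x_j$ lie in a common unit ball centered on $\Gamma$.

In words, the region may have corridors and holes, obstacles may block any pair that does not share a ball, and $f$ may vanish beyond a tiny range. Define
$$k=\vartheta n\,\mathbf E f(|x-y|),\qquad x,y\text{ independent and uniform in }\mathbb B .$$
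In the basic case, $\Gamma=\{0\}$, $\vartheta=1$ and $p_{ij}=f(d_{ij})$. The expected degree is then $(1-1/n)k$.

## IV. SDP-Reconstruct

The algorithm is a variant of the relaxations in [3], [6].

**Algorithm SDP-Reconstruct**

1) Over $\mathbf G\succeq0$ with $\operatorname{tr}\mathbf G\le n^4$, minimize $\max_{ij\in\mathcal M}|\mathbf G_{ii}+\mathbf G_{jj}-2\mathbf G_{ij}-\tilde D_{ij}|$.
2) Return $\hat D_{ij}=\mathbf G_{ii}+\mathbf G_{jj}-2\mathbf G_{ij}$.

The centered true Gram matrix is feasible. The ellipsoid method solves Step 1 to accuracy $\delta'$ in time polynomial in the input size and $\log(1/\delta')$. Its output is an EDM with $\Delta\le2\delta+\delta'$. When $\hat D=D$, classical multidimensional scaling returns the positions up to a rigid motion.

## V. Analysis of SDP-Reconstruct

We first show that the nodes in a thin spherical shell, the *seed*, are determined by their mutual measurements. Its radius is about $\sqrt d$ times the range, capped at one. At this scale the shell retains most of the degree, up to logarithms, and its spectral gaps are at least $\Lambda^{-O(1)}$. We then fill the shell and join the resulting balls. The algorithm never has to find a seed.

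### A. The Seed

Let $t$ be the inner product of two independent uniform points of $\mathbb S$. Its density is proportional to $(1-t^2)^{(d-3)/2}$. For $d<16$, put $J=[-1,1]$. For $d\ge16$, fix $\tau\in[d^{-1/2},1-1/(2d)]$ and put
$$w=\frac{1-\tau}{4d\tau},\qquad J=[\tau+w,\tau+2w].$$
Let $\pi=\mathbf P(t\in J)$ and $K(x,y)=\mathbf 1\{\langle x,y\rangle\in J\}/\pi$. For $d\ge16$, the logarithmic derivative of the density is at most $1/w$ in absolute value on $[\tau,\tau+3w]$. The density is therefore constant there up to a factor $e^3$, and log-concavity gives
$$\pi\le\mathbf P(t\ge\tau)\le C\pi.\tag{1}$$

The seed consists of $L=2\lceil\Lambda^2\rceil+2$ batches of $m$ nodes, with $Lm\le n$. Its nodes are $x_i=\xi_i/b_i$, where the $\xi_i$ are independent and uniform on $\mathbb S$ and the $b_i\in[1,1+\eta]$ are fixed. Each pair with $\langle\xi_i,\xi_j\rangle\in J$ is a measured *link* independently with probability $q$. Set $K_{ij}=1/(q\pi)$ on links and $K_{ij}=0$ elsewhere. We assume
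$$\kappa:=q\pi m\ge d\Lambda^{c_1},\qquad \eta\le\Lambda^{-c_1},\tag{2}$$
and write $\varepsilon=\sqrt{d/\kappa}$. The large constant $c_1$ is fixed in Lemma 6. The exponents hidden in $\tilde O$ do not depend on it.

For $d\ge16$ we have $1/n\le\pi\le(1-\tau^2)^{(d-1)/2}$, so $(d-1)\tau^2\le2\Lambda$. In particular, $\tau\ge1/2$ forces $d=O(\Lambda)$. Hence
$$\max J\le2\tau=\tilde O(d^{-1/2}),\qquad \frac1{1-\tau}=O(\Lambda),\qquad \frac1w=\tilde O(\sqrt d).\tag{3}$$

Put $v(x)=(\sqrt d\,x,1)$, so that $\int vv^T=I$. Let $V^0$ and $V$ have rows $v(\xi_i)$ and $(\sqrt d\,\xi_i,b_i)$, respectively. A subscript $B$ selects the rows of batch $B$. For a matrix $F$ with rows $F_i\in\mathbb R^{d+1}$, define
$$\|F\|_*=\max\big\{\|F\|/\sqrt m,\ \max_i|F_i|/\sqrt d\big\}.$$
A symmetric matrix is *admissible* if it is supported on the links and the diagonal. We seek an admissible $\Omega\succeq0$ whose kernel is the column space of $V$. The first lemma gives its continuous version.

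*Lemma 2:* There is a function $\omega$ on $J$, with $|\omega|=\tilde O(\sqrt d)$, such that the operator with kernel $K(x,y)\omega(\langle x,y\rangle)$ fixes affine functions and has norm at most $1-\gamma$ on their orthogonal complement. Here $1/\gamma=\tilde O(1)$.

*Lemma 3:* For distinct batches $B,B'$, let $W=(K_{ij}\omega(\langle\xi_i,\xi_j\rangle)/m)_{i\in B,j\in B'}$. Then w.o.p.
$$\|W-V_B^0(V^0_{B'})^T/m\|\le1-\gamma+\tilde O(\varepsilon),\qquad \|V_B-WV_{B'}\|_*=\tilde O(\varepsilon+\eta).$$

Sampling thus leaves a small residual, which must be removed exactly. This requires a dimension-free rigidity inequality of Korn type. A *field* is a map $U:\mathbb S\to\mathbb R^{d+1}$ with $U(x)\perp v(x)$. Its *strain* is
$$N_U(x,y)=\langle U(x),v(y)\rangle+\langle U(y),v(x)\rangle.$$

*Lemma 4:* For $a\in\{1,2\}$ and every field $U\in L^a$,
$$\iint|N_U|^a\le\tilde O(1)\iint K|N_U|^a.$$

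The next lemma uses two fresh batches to shrink a residual. It refers to *regular* batches, defined in the Appendix. Every batch is regular w.o.p.

*Lemma 5:* Fix a union $O$ of regular batches and a matrix $F$ supported on the rows of $O$, with $V^TF$ symmetric and $\|F\|_*\le\alpha$. Let $B,B'$ be two further batches. W.o.p. there is an admissible $\Sigma$, supported on $O\cup B\cup B'$ and depending on no other batch, such that
$$\|\Sigma\|=\tilde O(\alpha),\qquad \|F-\Sigma V\|_*=\tilde O((\varepsilon+\eta)\alpha).$$

Lemmas 2–5 are proved in the Appendix. Together they determine the seed.

*Lemma 6:* If $c_1$ is large enough, the seed is $n^{O(1)}$-determined w.o.p.

*Proof:* Suppose $F$ is supported on two batches, depends only on those batches and their links, and has $V^TF$ symmetric. Apply Lemma 5 repeatedly, with two fresh batches each time. Symmetry is preserved, and for large $c_1$ each round halves the residual. W.o.p. we obtain an admissible $\Sigma$ with
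$$\|\Sigma\|=\tilde O(\|F\|_*),\qquad \|F-\Sigma V\|_*\le2^{-\Lambda^2}\|F\|_*.\tag{4}$$
Let $\Pi$ project onto the orthogonal complement of the columns of $V$. Regularity gives $\sigma_{\min}(V)\ge1$. Consequently, for symmetric $R$,
$$(R-\Pi R\Pi)V=RV,\qquad \|R-\Pi R\Pi\|\le2\|RV\|.\tag{5}$$

*Exact corrections.* Apply (4) to $F=(e_ie_j^T+e_je_i^T)V$ for every $i,j$, and extend linearly. For every symmetric $S$, this gives an admissible $\Sigma$ with $\|\Sigma\|\le n^{O(1)}\|S\|$ and $\|(S-\Sigma)V\|\le\|S\|/4$. By (5), the residual equals $S'V$ for a symmetric $S'$ with $\|S'\|\le\|S\|/2$. Iterating, every symmetric $S$ has an admissible $\Sigma$ with
$$\Sigma V=SV,\qquad\|\Sigma\|\le n^{O(1)}\|S\|.\tag{6}$$

*The stress matrix.* For each pair of batches, let $\Omega^{BB'}$ equal $\begin{pmatrix}I&-W\\-W^T&I\end{pmatrix}$ on $B\cup B'$ and zero elsewhere. Put $\Omega^0=(L-1)^{-1}\sum_{\{B,B'\}}\Omega^{BB'}$.

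Suppose $(V^0)^T\phi=0$. The vectors $z_B=(V^0_B)^T\phi_B$ sum to zero, so $\sum_{B\ne B'}\langle z_B,z_{B'}\rangle\le0$. Also $\sum_{B\ne B'}|\phi_B||\phi_{B'}|\le(L-1)|\phi|^2$. Lemma 3 therefore gives
$$\phi^T\Omega^0\phi\ge(\gamma-\tilde O(\varepsilon))|\phi|^2.$$
Correct each residual $\Omega^{BB'}V$ using (4), and remove the negligible remainder using (5) and (6). The result is an admissible $\Omega$ with $\Omega V=0$ and $\|\Omega-\Omega^0\|=\tilde O(\varepsilon+\eta)$.

For large $c_1$, the form $\Omega$ is at least $\gamma/2$ on a subspace of codimension $d+1$. Since its kernel contains the $d+1$ independent columns of $V$, the min–max principle gives $\Omega\succeq(\gamma/2)\Pi$.

*Stability.* Put $\bar Z_{ij}=b_ib_jZ_{ij}$ on the seed. If $V^T\phi=0$, then $(b_i\phi_i)_i$ is a dependency. Thus $-\Pi\bar Z\Pi\succeq0$, and
$$(\gamma/2)\|\Pi\bar Z\Pi\|\le-\langle\Omega,\bar Z\rangle\le n^{O(1)}\Delta.$$
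Apply (6) to $S=e_ie_j^T+e_je_i^T$. Since $S-\Sigma=\Pi(S-\Sigma)\Pi$,
$$2|\bar Z_{ij}|=|\langle\Sigma,\bar Z\rangle+\langle S-\Sigma,\Pi\bar Z\Pi\rangle|\le n^{O(1)}\Delta.\qquad\diamond$$

### B. From the Seed to the Network

We now assume Assumptions 1 and 2, with $k\ge d\Lambda^{c_1+4}$. The next lemma, proved in the Appendix, reduces $f$ to a single range $r$ and a single probability $q$.

*Lemma 7:* There are $r,q>0$ and $s\in(0,1]$ with $f(r)\ge q$ and the following properties. Put $\ell=r/s$. If $d<16$, then $\ell=2$. If $d\ge16$, then $\tau=1-\ell^2/2$ lies in $[d^{-1/2},1-1/(2d)]$. In both cases, $\vartheta nqs^d\pi\ge ck/\Lambda$.

*Lemma 8:* Fix a ball of radius $s$ inside a unit ball centered on $\Gamma$. Its nodes are $n^{O(1)}$-determined w.o.p. This remains true conditionally on the positions of any two nodes.

*Proof:* Rescale the ball to $\mathbb B$. By thinning the links, we may assume that pairs within distance $\ell$ are measured independently with probability $q$. By thinning the density, each unconditioned node is *marked* with probability $\vartheta s^d$, and marked nodes are independent and uniform in $\mathbb B$.

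Take $\eta=\min\{\Lambda^{-c_1},1/(4d)\}$. The shell $1/(1+\eta)\le|y|\le1$ occupies at least a fraction $\Lambda^{-c_1}/2$ of $\mathbb B$. By Lemma 7, w.o.p. it contains $Lm$ marked nodes, for a fixed $m$ satisfying (2). Take the first $Lm$ as the seed. Their directions are independent of their norms.

For $e\in\mathbb S$, let $Y(e)$ be the set of shell points $y$ with $\langle y/|y|,e\rangle\in J$. We claim that
$$|y-\rho e|\le\ell\quad\text{for }y\in Y(e),\quad \max\{0,1-\ell^2\}\le\rho\le1.\tag{7}$$
This is trivial for $d<16$. Otherwise, $|y-\rho e|^2\le(|y|-\rho)^2+\rho(\ell^2-2w)$. The first term is at most $(1-\rho)\ell^2$ if $|y|\ge\rho$, and at most $\eta^2\le2w$ if $|y|<\rho$. This proves (7). In particular, the required seed pairs are within range, and Lemma 6 applies.

Consider a node $x=\rho e$ outside the seed.

- If $\rho\ge1-\ell^2$, then (7) shows that w.o.p. it has $(d+1)\lceil\Lambda^2\rceil$ seed neighbors in $Y(e)$.
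- If $\rho<1-\ell^2$, translate $Y(e)$ by $-(1-\ell^2-\rho)e$. The translate is within range of $x$. Its $e$-coordinates are at least $\rho+\ell^2/2-\eta\ge\rho+\ell^2/4$, so it also stays in $\mathbb B$. W.o.p. it contains the same number of marked neighbors of $x$.

These neighbors contain a well-conditioned simplex. Indeed, suppose $d\ge16$ and condition on the norm of a neighbor before translation. Its direction is $te+\sqrt{1-t^2}\,\zeta$, with $\zeta$ uniform on the unit sphere of $e^\perp$. Its component along any unit vector $\nu$ has density $O(d^2)$. To see this, vary $\zeta$ if the part of $\nu$ orthogonal to $e$ has length at least $1/d$, and vary $t$ otherwise.

Hence the probability of lying within $u$ of a given hyperplane is $O(d^2u)$. For $d<16$ it is $O(\sqrt u)$. Each disjoint group of $d+1$ neighbors therefore has all its altitudes at least $d^{-O(1)}$ with probability at least $1/2$, and w.o.p. one group succeeds. All points of $\mathbb B$ have barycentric coordinates of $\ell_1$ norm $d^{O(1)}$ in that simplex.

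Add the nodes in layers: first those with $\rho\ge1-\ell^2$, then successive layers of thickness $\ell^2/4$. Each new node, together with its simplex, is determined with the same constant as the previous layers. Lemma 1 with $M\le3$ shows that each layer multiplies this constant by $d^{O(1)}$.

If $\ell\ge1$, there is one layer, and $d\le n$. Otherwise there are $O(\ell^{-2})$ layers, $d=O(\Lambda)$, and $\ell^{d-1}\ge\pi\ge1/n$. If $\ell^2\ge d^{-1/2}$, then $\ell^{-2}\log d=O(d)=O(\Lambda)$. If $\ell^2<d^{-1/2}$, then $\ell^{-2}\log d\le4d\log(1/\ell)=O(\Lambda)$. The total factor is $n^{O(1)}$ in every case. $\diamond$

The following theorem is our main result.

*Theorem 1:* There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$ and $d\ge2$, let Assumptions 1 and 2 hold, and suppose
$$k\ge d(\log n)^C.$$
Then, with probability at least $1-1/n$, every EDM $D'$ satisfies
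$$\max_{i,j}|D'_{ij}-D_{ij}|\le n^C\max_{ij\in\mathcal M}|D'_{ij}-D_{ij}|.$$
In particular, $D$ is the only EDM, in any dimension, consistent with exact measurements. With errors at most $\delta$ and solver accuracy $\delta'$, SDP-Reconstruct recovers every entry to within $n^C(2\delta+\delta')$.

*Proof:* Condition on $x_i,x_j$. Choose $z\in\Gamma$ within distance one of $x_i$. The ball of radius $s$ centered at $z+(1-s)(x_i-z)$ contains $x_i$. Move its center to $z$, then along $\Gamma$, then to the corresponding center for $x_j$, in steps of at most $s/d$.

Lemma 7 gives $s\ge1/n$, so this takes $n^{O(1)}$ steps. Lemma 8 applies to every ball in the chain. Consecutive balls share a ball of radius $s(1-1/(2d))$. After thinning, this smaller ball contains $(d+1)\lceil\Lambda^2\rceil$ uniform nodes w.o.p. As in Lemma 8, some $d+1$ of them form a simplex with altitudes at least $sd^{-O(1)}$.

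The region has diameter at most $n+2$, so Lemma 1 applies with $A,H,M\le n^{O(1)}$. A union bound over $i,j$ completes the proof. $\diamond$

## VI. Discussion

*The degree is optimal up to logarithms.* Consider the basic case with $n\ge d+2$. A node with at most $d$ neighbors can be reflected in a hyperplane containing them, which changes $D$ but no measurement. Uniqueness with probability $1/2$ thus requires $k\ge(d+1)/2$.

*Monotonicity cannot simply be dropped.* In the unit disk, measure exactly the pairs with $D_{ij}\in[1,1+n^{-2/3}]$. Then $k=\Theta(n^{1/3})$, and w.o.p. all degrees are $O(n^{1/3})$. Set every unmeasured off-diagonal entry to one. The resulting matrix is $\mathbf 1\mathbf 1^T-I+R$ with $\|R\|=O(n^{-1/3})$. It is a second EDM consistent with the measurements.

*Additional measurements cannot hurt.* The inequality of Theorem 1 survives any enlargement of $\mathcal M$, even one chosen by an adversary who sees the network.

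Our result has limitations. Unlike [1], we assume a random deployment, and we bound the amplification of worst-case noise rather than the averaging of zero-mean noise. Regions with sharp corners are excluded. The constant $C$ is not optimized. For the disk model in a fixed dimension, [6] has a smaller logarithmic factor and an explicit stability bound.

## VII. Conclusions and Future Work

For uniform deployments in a ball and any nonincreasing detection function, a number of measurements within a polylogarithmic factor of the degrees of freedom suffices for efficient reconstruction. Three questions remain. *(i)* Does degree $O(d+\log n)$ suffice? *(ii)* What is the optimal error under zero-mean noise, uniformly in $d$ and $f$? *(iii)* Can a distributed protocol match the degree bound?

## Appendix

**Standard tools.** We use two forms of Bernstein's inequality.

**(B1)** Let $X_j$ be independent centered matrices of polynomial size with $\|X_j\|\le\beta$. If both $\sum\mathbf EX_jX_j^T$ and $\sum\mathbf EX_j^TX_j$ have norm at most $\nu^2$, then $\|\sum X_j\|=\tilde O(\nu+\beta)$ w.o.p. [18].

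**(B2)** Let $g_j$ be at most $n$ independent operators from $\mathbb R^{d+1}$ into a separable Hilbert space, with $\|g_j\|\le\beta$. Vectors are a special case. Put $\mathcal C=\sum\mathbf Eg_jg_j^*$. Then w.o.p.
$$\Big\|\sum g_jg_j^*-\mathcal C\Big\|=\tilde O(\beta\|\mathcal C\|^{1/2}+\beta^2),\qquad \Big\|\sum g_jg_j^*\Big\|^{1/2}\le\|\mathcal C\|^{1/2}+\tilde O(\beta).$$
This follows from [19]. Adjoining a summand $\pm\beta^2$ on an extra coordinate bounds the effective rank there by $n^{O(1)}$.

Let $P_l$ be the Gegenbauer polynomial for $\mathbb S$, normalized by $P_l(1)=1$, and let $\mu=l(l+d-2)$. We use the following facts [20].

- A kernel $h(\langle x,y\rangle)$ acts on harmonics of degree $l$ as multiplication by $\mathbf E\,h(t)P_l(t)$.
- $|P_l|\le1$ and $(1-t^2)P_l''-(d-1)tP_l'+\mu P_l=0$.
- $P_l'$ is $\mu/(d-1)$ times the normalized polynomial of degree $l-1$ in dimension $d+2$.
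- For $d\ge3$, $P_l(t)=\mathbf E(t+\mathrm i\zeta_1\sqrt{1-t^2})^l$, with $\zeta$ uniform on the unit sphere of $\mathbb R^{d-1}$.

Harmonics of degree $l$ satisfy $\|\phi\|_p\le p^{l/2}\|\phi\|_2$ for $p\ge2$ [21]. Such $L^2\to L^p$ bounds extend to vector-valued functions by Minkowski's inequality.

**Proof of Lemma 2:** For $d<16$, take $\omega(t)=1+dt$ and $\gamma=1$.

Otherwise, choose a smooth probability density $\chi$, supported inside $J$, with $\chi=O(1/w)$ and $|\chi'|=O(1/w^2)$. Let $\omega$ be the density of the signed measure $(\chi-((1-t)\chi)')\,dt$ relative to the law of $t$ conditioned on $J$. Then $|\omega|=O(1/w)=\tilde O(\sqrt d)$. Integration by parts shows that the eigenvalue in degree $l$ is $\int\chi\psi$, where
$$\psi=P_l+(1-t)P_l'.$$
For $l=0,1$ we have $\psi=1$.

For $l\ge2$, put $\mu'=\mu-d+1$ and $g=d-1+\mu'(1-t)$. We have $\psi'=(1-t)P_l''$ and $gP_l'=(1+t)\psi'+\mu\psi$. Differentiating and eliminating $P_l$ gives
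$$(1+t)\psi''+\Big[d-\frac{d-1}{1-t}+\frac{\mu'(1+t)}g\Big]\psi'+\frac{\mu\mu'}g\psi=0.$$
Hence $\Phi=\psi^2+(1+t)g\psi'^2/(\mu\mu')$ satisfies $\Phi(1)=1$ and
$$\Phi'=\frac{g\psi'^2}{\mu\mu'}\Big[1-2d+\frac{2(d-1)}{1-t}-\frac{3\mu'(1+t)}g\Big]\ge\frac{g\psi'^2}{\mu\mu'}\cdot\frac{(2d-4)t-4}{1-t}.$$
Thus $\Phi$ is nondecreasing on $[d^{-1/2},1]$.

The derivative formula gives $P_l''(1)=\mu\mu'/(d^2-1)$ and $|P_l'''|\le(\mu/d)P_l''(1)$. For $1-t\le d/(2\mu)\le1/4$, it follows that $P_l''\ge P_l''(1)/2$, and so $\Phi'\ge c(1-t)\mu^2/d^2$. Integrating, and using $\mu\ge2d$,
$$\psi(t)^2\le\Phi(t)\le1-c(1-t)^2\qquad(t\in J).$$
We may take $\gamma=c(1-\tau)^2$, and (3) completes the proof.

**Proof of Lemma 4:** For $d<16$ we have $K=1$. Otherwise, let $\rho(z)$ be the $L^a$ norm of $N=N_U$ over uniformly random pairs at squared distance $z$. Put $\bar\rho=(\iint K|N|^a)^{1/a}$.

For a rectangle $y_1y_2y_3y_4$ on $\mathbb S$, we have $\sum_i(-1)^iv(y_i)=0$. Since $N(y,y)=0$,
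$$N_{13}+N_{24}=N_{12}+N_{23}+N_{34}+N_{41}.\tag{8}$$

Take three diameters of a small 2-sphere in $\mathbb S$, each two of which span a rectangle with squared sides $z,z'$. Equation (8) gives the three pairwise sums of their strains, and hence each strain. Rotating this octahedron at random yields
$$\rho(z+z')\le3\rho(z)+3\rho(z')\qquad(z+z'\le4).$$
Next take a right prism over an equilateral triangle of squared side $z'$, with squared face diagonals $z\le3$. Its squared circumradius is at most $z/3$, so it can be inscribed in $\mathbb S$. Equation (8) gives the pairwise sums of the strains on its three parallel edges. Thus
$$\rho(z-z')\le3\rho(z)+3\rho(z')\qquad(z'\le z\le3).$$

The interval $2-2J$ has length $2w$, and the average of $\rho$ on it is $O(\bar\rho)$. Averaging the second inequality gives $\rho(u)=O(\bar\rho)$ for $0\le u\le w$. Doubling then gives $\rho(u)=O((1+u/w)^3\bar\rho)$ for $u\le4$. Choose $z_*\in2-2J$ with $\rho(z_*)=O(\bar\rho)$. Adding to or subtracting from $z_*$, we obtain
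$$\rho(2-2t)\le C\big(1+(|t|+\tau)/w\big)^3\bar\rho.$$
For uniform pairs, $\sqrt d\,t$ has bounded sixth moment. The lemma follows from (3).

**Operators on fields.** Let $\Pi_x$ project onto $v(x)^\perp$. This space is spanned by the vectors $(g,0)$ with $g\perp x$ and by $(-x,\sqrt d)/\sqrt{d+1}$. Conditionally on $\langle x,y\rangle$, the variable $\langle v(y),e\rangle$ is therefore sub-Gaussian with an absolute constant, for every unit $e\perp v(x)$. Define
$$Q_x=\Pi_x\Big(\int Kvv^T\,dy\Big)\Pi_x,\qquad \mathcal WU(x)=\Pi_x\int K\langle U(y),v(x)\rangle v(y)\,dy,$$
$$\mathcal R\phi(x)=\Pi_x\int(K-1)v(y)\phi(y)\,dy,$$
where $K=K(x,y)$.

On $v(x)^\perp$, the eigenvalues of $Q_x$ are $\frac d{d-1}\mathbf E[1-t^2\mid J]$ and $\frac d{d+1}\mathbf E[(1-t)^2\mid J]$. Thus $\|Q\|\le2$ and $\|Q^{-1}\|=\tilde O(1)$. Cauchy–Schwarz gives $\|\mathcal W\|_{2\to2}\le2$. If $d\ge\Lambda^{10}$, then $\|Q-I\|=\tilde O(d^{-1/2})$. We also use
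$$|\langle v(x),v(y)\rangle|/(d+1)=\tilde O(d^{-1/2})\quad\text{when }K(x,y)\ne0.\tag{9}$$

Let $\mathcal N=\{Av:A^T=-A\}$. These fields have zero strain. A field $U$ is orthogonal to $\mathcal N$ exactly when $M=\int Uv^T$ is symmetric. In that case,
$$\iint N_U^2=2\|U\|_2^2+2\|M\|_F^2,\qquad U(x)+Mv(x)=\int N_Uv(y)\,dy,\qquad 2M=\iint N_Uv(y)v(x)^T.$$
Lemma 4 now gives, for $U\perp\mathcal N$,
$$\|U\|_2^2\le\tilde O(1)\iint KN_U^2,\qquad\|U\|_1\le\tilde O(d^{3/2})\iint K|N_U|.\tag{10}$$
The self-adjoint operator $\mathcal H=Q+\mathcal W$ has quadratic form $\frac12\iint KN_U^2$. Its inverse on $\mathcal N^\perp$ therefore has norm $\tilde O(1)$.

*Lemma 9:* If $d\ge\Lambda^{10}$ and $p=\lceil\Lambda\rceil$, then $\|\mathcal W\|_{2\to p}=\tilde O(1)$ and $\|\mathcal R\|_{2\to2}=\tilde O(d^{-1/2})$.

*Proof:* Let $T$ have kernel $K$ and eigenvalues $\lambda_l$. The integral formula for $P_l$ gives
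$$0\le\lambda_1\le2\tau,\qquad|\lambda_l|\le\big(4\tau^2+l_0/(d-1)\big)^{l_0/2}\quad(l\ge l_0\ge2).\tag{11}$$
Degrees $4\le l\le p^3$ contribute at most $\sum_{l\ge4}(C\Lambda^4/d)^{l/2}\le1/d$ to $\|T\|_{2\to p}$. The part of $T$ in degrees above $p^3$ has $2\to2$ norm at most $e^{-p^3}$ and $2\to\infty$ norm at most $\pi^{-1/2}\le\sqrt n$. By interpolation, its $2\to p$ norm is at most $1/n$.

Write $\mathcal WU(x)=\Pi_x[T(vU^T)](x)v(x)$. The part of $T$ in degrees above three contributes at most $2(d+1)/d$ to $\|\mathcal W\|_{2\to p}$. The rest has bounded $2\to2$ norm and outputs polynomials of degree at most six. Hypercontractivity proves the first claim.

Let $T_0$ be $T$ with its constant component removed. Then $\mathcal R\phi=\Pi_x(\sqrt d\,T_0(y\phi),T_0\phi)$. By (11), the last coordinate, and the components of $y\phi$ of degree at least two, contribute $\tilde O(d^{-1/2})\|\phi\|_2$.

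The degree-one component of $y\phi$ comes from the components $\phi_0,\phi_2$ of $\phi$. If $\phi_2=y^TSy$ with $S$ symmetric and traceless, its share is $2Sy/(d+2)$, of norm $\sqrt{2/(d+2)}\|\phi_2\|_2$. It contributes $O(\lambda_1)\|\phi\|_2$. Finally, $\phi_0$ contributes $\lambda_1\phi_0\Pi_x(v(x)-e_{d+1})$, of length at most $\lambda_1|\phi_0|$. $\diamond$

**Regular batches.** A batch $B$ is *regular* if the following hold.

- **(R1)** $\frac1m\sum_{i\in B}K(\xi_i,y)(1+\langle v(\xi_i),e\rangle^2)\le C$ for all $y\in\mathbb S$ and all unit $e\perp v(y)$.
- **(R2)** The singular values of $V_B^0/\sqrt m$ lie in $[1/2,2]$.
- **(R3)** If $d\ge\Lambda^{10}$, then $\frac1m\sum_{i\in B}|\mathcal R\phi(\xi_i)|^2\le\tilde O(1/d)\|\phi\|_2^2$ for all $\phi$.

For (R1), take a net of pairs $(y,e)$ of mesh $n^{-3}$ and size $n^{O(d)}$. If $d\ge16$, enlarge $J$ to $[\tau,\tau+3w]$. By sub-Gaussianity, each $X_i=\mathbf 1\{\langle\xi_i,y\rangle\in J\}(1+\langle v(\xi_i),e\rangle^2)$ has $\mathbf Ee^{cX_i}\le1+C\pi$. Each net point thus fails with probability at most $e^{-\pi m}$, which suffices by (2).

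Condition (R2) follows from (B2). So does (R3), using Lemma 9 and the pointwise bound $|\mathcal R\phi(x)|\le C\pi^{-1/2}\|\phi\|_2$. Thus every batch is regular w.o.p.

Give each sample point mass $1/m$. For a union $O$ of batches, call a kernel $\sigma$ on $O\times\mathbb S$ or $\mathbb S\times\mathbb S$ *$\alpha$-bounded* if $|\sigma|\le\sqrt d\,\alpha$ and the $L^2$ operator with kernel $K\sigma$ has norm at most $\alpha$.

*Lemma 10:* Fix a union $O$ of regular batches and an $\alpha$-bounded kernel $\sigma$ on $O\times\mathbb S$. For a fresh batch $B$, let $\Sigma_{ij}=K_{ij}\sigma(i,\xi_j)/m$, and let $\bar\Sigma$ be its mean given the positions. W.o.p., $\|\Sigma\|=\tilde O(\alpha)$, all rows and columns have $\ell_1$ norm $\tilde O(\sqrt d\,\alpha)$, and each of
$$\|\Sigma-\bar\Sigma\|,\qquad\|(\Sigma-\bar\Sigma)^TV_O^0\|_*,\qquad\Big\|\Sigma V_B^0-\Big(\int K(\xi_i,y)\sigma(i,y)v(y)\,dy\Big)_{i\in O}\Big\|_*$$
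is $\tilde O(\varepsilon\alpha)$. Moreover, an $\alpha$-bounded kernel on $\mathbb S\times\mathbb S$ restricts w.o.p. to an $\tilde O(\alpha)$-bounded kernel on $B\times\mathbb S$.

*Proof:* The columns $c_j$ of $\bar\Sigma$ are independent. They have length $\tilde O(\varepsilon\alpha)$ by (R1), and $\|\sum\mathbf Ec_jc_j^T\|\le\alpha^2$. Apply (B2) to the vectors $(c_j/\alpha,v(\xi_j)/\sqrt m)$. A diagonal block gives $\|\bar\Sigma\|=\tilde O(\alpha)$. The off-diagonal block shows that $\bar\Sigma V_B^0/\sqrt m$ is within $\tilde O(\varepsilon\alpha)$ of its mean in operator norm.

Each row of $\bar\Sigma V_B^0$ is a sum of independent vectors of length $O(d\alpha/(\pi m))$ and total variance $O(d^2\alpha^2/(\pi m))$. By (B1), it deviates by $\tilde O(\sqrt d\,\varepsilon\alpha)$.

Now condition on the positions, with $B$ regular. The entries of $\Sigma-\bar\Sigma$ are independent and bounded by $\sqrt d\,\alpha/\kappa$. Their variances sum to $\tilde O(d\alpha^2/\kappa)$ along each row and column. Applying (B1) to this matrix, to its absolute row and column sums, and to the rows of its products with $V^0$ gives the remaining bounds.

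The last assertion is (B2) for the functions $K(\xi_i,\cdot)\sigma(\xi_i,\cdot)/\sqrt m$, whose norms are at most $\varepsilon\alpha$. $\diamond$

**Proof of Lemma 3:** The kernel $\omega$ is $\tilde O(1)$-bounded, and $\int K\omega v(y)\,dy=v(x)$. Lemma 10 gives $\|V_B^0-WV_{B'}^0\|_*=\tilde O(\varepsilon)$. Its norm and row-sum bounds show that replacing $V^0$ by $V$ costs $\tilde O(\eta)$.

The kernel $z(x,y)=K\omega-\langle v(x),v(y)\rangle$ has operator norm at most $1-\gamma$, and $\|z(x,\cdot)\|_2=\tilde O(\sqrt{d/\pi})$. By (B2), its restriction to $B\times\mathbb S$ has norm at most $1-\gamma+\tilde O(\varepsilon)$.

Condition on $B$. By (R1) and (R2), the vectors $(z(\xi_i,y)/m)_{i\in B}$ have length $\tilde O(\varepsilon)$. A second application of (B2) gives the same norm bound on $B\times B'$. Link noise adds $\tilde O(\varepsilon)$ by Lemma 10.

*Lemma 11:* Let $O,F,\alpha$ be as in Lemma 5. There are $\tilde O(\alpha)$-bounded kernels $\sigma$ on $O\times\mathbb S$ and $\sigma'$ on $\mathbb S\times\mathbb S$, with $\sigma'$ symmetric, and a matrix $A_0$ of norm $\tilde O(\eta\alpha)$, such that
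$$\Pi_{\xi_i}\int K(\xi_i,y)\sigma(i,y)v(y)\,dy=\Pi_{\xi_i}F_i,\tag{12}$$
$$\Pi_y\Big[\frac1m\sum_{i\in O}K(\xi_i,y)\sigma(i,y)v(\xi_i)+\int K(y,x)\sigma'(y,x)v(x)\,dx\Big]=A_0v(y).\tag{13}$$
These identities hold up to errors that are negligible multiples of $\alpha$, measured in $L^2$ for (13).

*Proof:* Put $u_i=Q_{\xi_i}^{-1}\Pi_{\xi_i}F_i$ and $\sigma(i,y)=\langle u_i,v(y)\rangle$. Then (12) holds and $|u_i|=\tilde O(\sqrt d\,\alpha)$. Let $h$ be the projected first term of (13). Write $h=A_0v+h^\perp$, with $A_0$ skew and $h^\perp\perp\mathcal N$.

For skew $A$, equation (12) and the symmetry of $V^TF$ give
$$\int\langle h,Av\rangle=-\frac1m\sum_i\langle Av(\xi_i),F_i\rangle=\frac1m\sum_i(b_i-1)\langle Ae_{d+1},F_i\rangle.$$
Therefore $\|A_0\|_F=\tilde O(\eta\alpha)$. It remains to choose $\sigma'$ so that the second term of (13) is $-h^\perp$.

*Case $d<\Lambda^{10}$.* Powers of $d$ are now $\tilde O(1)$. By (R1), both $\sigma$ and $h^\perp$ are $\tilde O(\alpha)$ pointwise. By (10), the functional $N_U\mapsto-2\int\langle h^\perp,U\rangle$ is well defined and has norm $\tilde O(\alpha)$ on a subspace of $L^1(K)$. The Hahn–Banach theorem represents it by a kernel with $|\sigma'|=\tilde O(\alpha)$, which we symmetrize. This gives (13). Schur's test and (R1) give the operator bounds.

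*Case $d\ge\Lambda^{10}$.* Let $p=\lceil\Lambda\rceil$. For a vector function $U$, put $\|U\|_{\rm op}=\sup_{|e|=1}\|\langle U,e\rangle\|_2$. Hölder's inequality gives $\|cv\|_{\rm op}=O(\|c\|_p)$ for scalar functions $c$.

The matrix with rows $u_i$ has norm $\tilde O(\sqrt m\,\alpha)$. Indeed, $\Pi_{\xi_i}$ subtracts $O(\alpha)v(\xi_i)$ from $F_i$, and $Q^{-1}$ changes the result by a vector of length $\tilde O(\alpha)$. The operator with kernel $K\sigma$ is
$$\phi\mapsto\Big\langle u_i,\int v\phi\Big\rangle+\langle u_i,\mathcal R\phi(\xi_i)\rangle.$$
By (R3), its norm is $\tilde O(\alpha)$.

Cauchy–Schwarz and (R1) give $|h(y)|^2\le\tilde O(1)\frac1m\sum_iK(\xi_i,y)\sigma(i,y)^2$. Jensen's inequality and sub-Gaussianity then give $\|h\|_p=\tilde O(\sqrt d\,\alpha)$. Before projection, $\langle h,e\rangle$ is the adjoint of the preceding operator applied to $V_O^0e$. The projection subtracts $cv$ with $\|c\|_p=\tilde O(\alpha)$, by (9) and the same Jensen estimate. Hence $\|h\|_{\rm op}=\tilde O(\alpha)$. Both bounds also hold for $h^\perp$.

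Solve $\mathcal HU=-h^\perp$ with $U\perp\mathcal N$, and set $\sigma'=N_U$. Then (13) holds and $\|U\|_2=\tilde O(\sqrt d\,\alpha)$. Since $U=-Q^{-1}(h^\perp+\mathcal WU)$, Lemma 9 gives $\|U\|_p=\tilde O(\sqrt d\,\alpha)$.

Let $\mathcal A$ have kernel $K(x,y)\langle U(x),v(y)\rangle$, so that
$$\mathcal A\phi=\Big\langle U,\int v\phi\Big\rangle+\langle U,\mathcal R\phi\rangle.$$
The second operator has norm $\tilde O(\alpha)$, because
$$\|\langle U,\mathcal R\phi\rangle\|_2\le\|U\|_p\|\mathcal R\phi\|_2^{1-2/p}\|\mathcal R\phi\|_\infty^{2/p}\le\tilde O(\alpha)\|\phi\|_2.$$
Before projection, $\langle\mathcal WU,e\rangle$ equals $\mathcal A^*\langle v,e\rangle$. For unit $e$, it therefore differs from $\langle Mv,e\rangle$ by $\tilde O(\alpha)$ in $L^2$, where $M=\int Uv^T$ is symmetric. By (9), projection again costs $\tilde O(\alpha)$. Also $\|(Q-I)U\|_2=\tilde O(\alpha)$.

The equation for $U$ thus yields $\|U+Mv\|_{\rm op}=\tilde O(\alpha)$. Integrating against $v^T$ gives $\|M\|=\tilde O(\alpha)$, and hence $\|U\|_{\rm op}=\tilde O(\alpha)$. So the operator $\mathcal A+\mathcal A^*$, whose kernel is $K\sigma'$, has norm $\tilde O(\alpha)$.

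Finally, $\sigma'$ and each $\sigma(i,\cdot)$ have $L^p(K)$ norm at most some $\beta=\tilde O(\sqrt d\,\alpha)$. Set them to zero wherever their absolute value exceeds $\Lambda\beta$. The removed parts have squared $L^2(K)$ norm at most $\beta^2\Lambda^{2-p}$. Since $K\le n$, this changes (12), (13) and the operator norms by negligible multiples of $\alpha$. $\diamond$

**Proof of Lemma 5:** Take the kernels of Lemma 11. Define a symmetric matrix $\Sigma'$ by
$$\Sigma'_{ij}=\frac{K_{ij}\sigma(i,\xi_j)}{2m}\quad(i\in O,\ j\in B\cup B'),\qquad \Sigma'_{ij}=\frac{K_{ij}\sigma'(\xi_i,\xi_j)}{2m}\quad(i\in B,\ j\in B'),$$
with all other blocks zero. Apply Lemma 10 to $O\times B$, $O\times B'$, $B\times B'$ and $B'\times B$. By Markov's inequality, w.o.p. the error in (13) is at most $\alpha/n$ at every new node.

Thus $\|\Sigma'\|=\tilde O(\alpha)$. Up to $\tilde O(\varepsilon\alpha)$ in $\|\cdot\|_*$, the rows of $\Sigma'V^0$ are
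$$F_i+c_iv(\xi_i)\quad(i\in O),\qquad \tfrac12A_0v(\xi_j)+c_jv(\xi_j)\quad(j\in B\cup B').$$
Here $|c_i|,|c_j|=\tilde O(\alpha)$, by (9) and (R1).

Set $\Sigma=\Sigma'-\operatorname{diag}(c)$. The term involving $A_0$ has $*$-norm $\tilde O(\eta\alpha)$ by (R2). So does $\Sigma(V-V^0)$, by the operator and row-sum bounds of Lemma 10. Hence $\|F-\Sigma V\|_*=\tilde O((\varepsilon+\eta)\alpha)$.

**Proof of Lemma 7:** Let $G$ be the distribution function of $|x-y|$ for independent uniform $x,y\in\mathbb B$. Then
$$\frac{k}{\vartheta n}=\int_0^1f(G^{-1}(u))\,du\le\frac1n+\Lambda\sup_rf(r)G(r).$$
Choose $r\in(0,2]$ and $q=f(r)$ with $\vartheta nqG(r)\ge k/(4\Lambda)$. It suffices to arrange $s^d\pi\ge cG(r)$. We always have $G(r)\le r^d$, so for $d<16$ we take $s=r/2$.

Let $d\ge16$. If $r^2>2-2/\sqrt d$, reduce $r^2$ to that value. This costs only a constant factor, since two points whose directions have inner product at least $d^{-1/2}$ remain within range, and this event has probability at least $c$. Set $s=\min\{1,\sqrt d\,r\}$. Then $\tau$ lies in the required interval.

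The chord length of a uniform pair on $\mathbb S$ has density $c_du^{d-2}(1-u^2/4)^{(d-3)/2}$, where $c_d\asymp\sqrt d$. If $s<1$, then $\ell=d^{-1/2}$. Integration gives $\mathbf P(t\ge\tau)\ge c\ell^d$, and hence $s^d\mathbf P(t\ge\tau)\ge cr^d$.

If $s=1$, the density of $G$ at $u$ is
$$d\,u^{d-1}\frac{\mathrm{vol}(\mathbb B\cap(\mathbb B+ue_1))}{\mathrm{vol}(\mathbb B)}\le Cd^{3/2}u^{d-1}\int_{u/2}^1(1-z^2)^{(d-1)/2}dz\le C\sqrt d\,u^{d-2}(1-u^2/4)^{(d+1)/2}.$$
This is at most a constant times the chord density, so $G(r)\le C\,\mathbf P(t\ge\tau)$. In both cases, (1) completes the proof.
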